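# LOCAL POLICIES AND A LINEAR-TIME APPROXIMATION SCHEME FOR SPARSE STOCHASTIC FLUID NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiclass fluid networks with $K$ buffers and linear holding cost under the average cost criterion. Inflow and service rates are modulated by independent Markov chains, one per station. We assume that degrees, mean route lengths, rates, cost ratios and the sizes of these chains are bounded, and that the traffic intensities stay away from one. The size and the topology of the network are otherwise arbitrary. We show that the minimal average cost is attained up to $\varepsilon K$ by a policy under which each station observes only a neighbourhood of radius polynomial in $1/\varepsilon$. A randomized policy of the same quality can be run with $K\exp(\mathrm{poly}(1/\varepsilon))$ operations per unit time, although the environment may have exponentially many states. With a larger radius, still independent of $K$, every policy with uniformly bounded mean buffer contents can be matched up to $\varepsilon$ in each single buffer. We apply the results to job shops with unreliable machines and to queueing networks in a slowly varying environment.

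**Key words:** Stochastic fluid programs; Average cost; Multiclass network; Decentralized control; Approximation scheme; Manufacturing system

## 1 Introduction

This paper is concerned with the control of large *stochastic multiclass fluid networks*. Informally, $K$ classes of fluid are processed at $J$ stations, and processed fluid either changes its class or leaves. An uncontrollable Markov chain $(Z_t)$, the *environment process*, describes which sources are active and which machines are working. The buffer contents follow $Y_t=Y_0+\int_0^t b^{Z_s}(u_s)\,ds\ge 0$, where $u_s$ is the allocation of the servers and $b^z$ is affine. The aim is to minimize the long-run average of a linear holding cost.

These networks are a main example of the convex Stochastic Fluid Programs of Bäuerle (2001), who establishes an optimality equation and a verification theorem for them. Related production models go back to Kimemia/Gershwin (1983). Explicit solutions are known in special cases, such as one product (Bielecki/Kumar (1988)) or one station (Bäuerle/Rieder (2000)). In general the optimality equation is a system of partial differential equations in $K$ variables, with one equation for each of exponentially many environment states. Moreover, its solution may require every server to watch the entire network. This raises two questions. Can a nearly optimal policy for a large network be computed at all? And does it need global information?

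We answer both questions for networks whose local data are controlled by a constant $B$. This means that the stations have independent environments, that degrees, rates, cost ratios, local state spaces and mean route lengths are bounded, and that all traffic intensities are at most $1-1/B$ (Assumptions 1 and 2). With $C$ and $a$ depending on $B$ only, we prove the following.

- A policy which uses only information within distance $C\varepsilon^{-a}$ of each station is optimal up to $\varepsilon K$ among all centralized policies (Theorem 7).
- A randomized policy with this guarantee needs an expected number of $K\exp(C\varepsilon^{-a})$ arithmetic operations per unit time. The minimal cost can be estimated up to $\varepsilon K$ within the same bound (Theorem 8).
- If some policy keeps the mean content of each buffer $k$ below $\ell_k\le\ell$, then a local policy keeps it below $\ell_k+\varepsilon$ for all $k$ simultaneously. The radius depends only on $B$, $\ell$ and $\varepsilon$ (Theorem 9).

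For job shops with unreliable machines the additive error becomes a factor $1+\varepsilon$. The constants are large, and they deteriorate in heavy traffic and for long routes. The point is that they depend neither on the size nor on the topology. In particular the network may be an expander, which cannot be cut into small pieces by removing few links.

We know of no earlier result of this kind for stochastic networks. Fleischer/Sethuraman (2005) give approximation schemes for deterministic fluid networks. Maximum pressure policies are local, but their optimality theory concerns a fixed network in heavy traffic with complete resource pooling (Dai/Lin (2008)). For closed queueing networks, optimal control is provably intractable (Papadimitriou/Tsitsiklis (1999)). For networked Markov decision processes, locality has been derived from discounting (Qu et al. (2022)) or from weak interaction (Qu et al. (2020)). Shin et al. (2023) obtain it, with an exponential rate, for unconstrained linear-quadratic systems on graphs of subexponential growth, and leave constrained problems open. Our problem is undiscounted, strongly coupled, constrained and not strictly convex.

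Several ideas are borrowed. Local approximation of static packing and covering programs is due to Kuhn et al. (2006), among others. Zhang/Jaillet (2025) and Cetin et al. (2025) observed that a gradient method in policy space can be evaluated by recursive sampling along the realized history, and we use their device in Theorem 8. They treat finite horizons and bounded decision variables. Following a target trajectory is the principle of Bäuerle (2000) and Maglaras (2000), and the iteration in Lemma 4 is the hole-filling argument of Widman (1971).

The new difficulty is that buffers are unbounded and errors persist in time. A gradient method yields a target trajectory which is bounded by some level $S$ and violates the dynamics slightly. We construct a local feedback which repairs violations at a price proportional to $S$. However, cutting an optimal trajectory at level $S$ causes a violation which, by Markov's inequality, is only known to be of order $1/S$. The product of the two does not tend to zero. We therefore apply the same feedback to the nearly optimal trajectory itself. Since this cannot improve on the optimum, the tail of that trajectory must be smaller than $1/S$ by a power of $S$, uniformly in the network.

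Section 2 contains the model and the assumptions. In Section 3 we construct the feedback and prove the tail estimate. The main theorems follow in Section 4. In Section 5 we treat manufacturing systems and queueing networks.

## 2 Definition of the Network and of Local Policies

Vectors are columns. Products, quotients, absolute values, minima, suprema and indicators of vectors are taken componentwise, and $c\cdot y$ is the scalar product. We write $\operatorname{av}_t a_t=\limsup_{T\to\infty}\frac1T\int_0^T a_t\,dt$ and define $\operatorname{av}_n$ for sequences in the same way.

The classes $1,\dots,K$ are partitioned into nonempty sets $\mathcal K_1,\dots,\mathcal K_J$, one for each station. The environment $Z_t=(Z^1_t,\dots,Z^J_t)$ consists of independent irreducible continuous-time Markov chains with finite state spaces. For $k\in\mathcal K_j$, the inflow rate $\alpha_k(z)\ge0$ and the service rate $\mu_k(z)\ge0$ depend on $z^j$ only. Their stationary means are $\bar\alpha_k$ and $\bar\mu_k$. A fraction $p_{ki}$ of the output of class $k$ enters class $i$, and the matrix $P=(p_{ki})$ is transient. We put $D=I-P^\top$, $N=D^{-1}$ and
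$$U=\Big\{u\ge0\ \Big|\ \sum_{k\in\mathcal K_j}u_k\le1\text{ for all }j\Big\},\qquad b^z(u)=\alpha(z)-D(\mu(z)u).$$
The allocation $\bar u=(N\bar\alpha)/\bar\mu$ has mean drift zero. Two different stations are *neighbours* if a class of one feeds a class of the other. Distances refer to this graph.

A *policy* $\pi$ is a $U$-valued process $(u_t)$, progressively measurable with respect to $(Z_t)$ and possibly an independent randomization, such that $Y_t=Y_0+\int_0^tb^{Z_s}(u_s)\,ds$ stays nonnegative. Below we abbreviate such integrals by $\int b(u)$.

**Definition 1:**

a) The *average cost* of $\pi$ with initial state $x=(Y_0,Z_0)$ is $G_\pi(x)=\operatorname{av}_tE^\pi_x[c\cdot Y_t]$.

b) The *minimal average cost* is
$$G=\inf_{x,\pi}\ \liminf_{T\to\infty}\frac1T\int_0^TE^\pi_x[c\cdot Y_t]\,dt.$$

The lower limit and the free choice of $x$ can only make $G$ harder to attain. Theorem 7 will show that $G=\inf_\pi G_\pi(x)$ for every $x$.

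We specify policies by *offers* $u_t\in U$. A nonempty class uses the capacity offered to it, and an empty class uses only as much of it as it needs. The resulting trajectory is the oblique reflection of $Y_0+\int b(u)$ with reflection matrix $D$, which exists and is unique (Chen/Yao (2001), Chapter 7). The allocation actually used lies between $0$ and $u_t$, and it agrees with $u_t$ for all nonempty classes.

**Definition 2:**
A policy is *$R$-local* if the offer of each station at time $t$ is a function of $t$ and of the paths, during $[(t-R)^+,t]$, of the environments and buffer contents of the stations within distance $R$.

We fix an integer $B\ge2$.

**Assumption 1:**

(i) Every station has at most $B$ classes and at most $B$ neighbours.

(ii) Every $(Z^j_t)$ has at most $B$ states, and its nonzero jump rates lie in $[1/B,B]$. Moreover $\alpha_k(z),\mu_k(z)\le B$ and $\bar\mu_k\ge1/B$.

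(iii) $\sum_{k\in\mathcal K_j}\bar u_k\le1-1/B$ for all $j$.

(iv) All row sums and column sums of $N$ are at most $B$.

**Assumption 2:** $1/B\le c_k\le B$ for all $k$.

The column sums in (iv) are the mean route lengths. The row sums are the flows which a unit inflow to every class would generate. Every single network with traffic intensities below one and positive costs satisfies both assumptions for some $B$. Assumption 1 is in force throughout. The letter $C$ denotes positive constants which depend **only on $B$** and may change from line to line.

For Theorem 9 we need weighted norms. Let $A_{ki}=1$ if the stations of $k$ and $i$ coincide or are neighbours, and $A_{ki}=0$ otherwise. Then $|D|\le A$ and $A\mathbf 1\le2B^2$. We call $w>0$ a *weight* if
$$\sum_kw_k\le7B^3,\qquad Aw\le7B^3w,\qquad N^\top w\le7B^3w.$$
The main example is $w_k=B/K$. Put $\|v\|=\sum_kw_k|v_k|$ and $\|v\|_2^2=\sum_kw_kv_k^2$. Then
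$$\|Av\|+\|Nv\|\le C\|v\|,\qquad\|Dv\|_2\le C\|v\|_2,\qquad \|v\|\le C\|v\|_2,$$
the last two by the Cauchy-Schwarz inequality. Furthermore, there is an integer $m=m(B)$ with
$$(P^\top)^m\mathbf 1\le\tfrac14,\qquad\|(P^\top)^mv\|\le\tfrac14\|v\|. \tag{1}$$
Indeed, $1\le N\mathbf 1\le B$ and $P^\top N\mathbf 1=N\mathbf 1-\mathbf 1\le(1-1/B)N\mathbf 1$, so $(P^\top)^m\mathbf 1$ decays geometrically. The same argument with $P$ and $N^\top w$ gives $P^mw\le w/4$ for large $m$.

## 3 Tracking and Truncating Plans

For an interval $I=[t_0,t_0+H]$ with $H\ge1$ define the random vector
$$F=\mathbf 1+A\sup_{t\in I}\Big(\Big|\int_{t_0}^t(\alpha(Z_s)-\bar\alpha)\,ds\Big|+\Big|\int_{t_0}^t(\mu(Z_s)-\bar\mu)\,ds\Big|\Big).$$
Since $\bar u$ has mean drift zero, we have
$$\Big|\int_{t_0}^tb(\bar u)\Big|\le F,\qquad t\in I. \tag{2}$$

**Lemma 1:**
Given the past up to time $t_0$, every $F_k$ has fourth moment at most $CH^2$.

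**Proof:** By Assumption 1 (ii) the mean hitting times of each $(Z^j_t)$ are at most $C$. Hence the Poisson equations for $\alpha_k-\bar\alpha_k$ and $\mu_k-\bar\mu_k$ have solutions bounded by $C$. Each integral above therefore differs by at most $C$ from a pure jump martingale with jumps bounded by $C$. The number of jumps is dominated by a Poisson variable with mean $B^2H$, and the Burkholder-Davis-Gundy inequality gives the assertion. □

A *plan* is a nonanticipating pair $(y_t,v_t)$ with $y_t\ge0$ càdlàg and $v_t\in U$. It need not obey the dynamics. Its *defect* on $I$ is the vector
$$\Delta(I)=\sup_{t\in I}\Big|y_t-y_{t_0}-\int_{t_0}^tb(v)\Big|.$$

Given a plan, we define its *tracking policy at level $s$*. Let $L=L(B)$ be a constant which is fixed below, and put
$$H=Ls,\qquad h=H/B^4,\qquad I_n=[nH,(n+1)H],\qquad\hat y_t=y_t\wedge s.$$
At time $nH$ compute
$$e_n=(Y_{nH}-\hat y_{nH})^+,\qquad\varphi_n=e_n\wedge h,\qquad d=\sum_{i<m}(P^\top)^i\varphi_n,\qquad\theta_k=\frac BH\sum_{i\in\mathcal K_j}\frac{d_i}{\bar\mu_i}\quad(k\in\mathcal K_j).$$
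Thus $e_n$ is the excess over the plan, $\varphi_n$ is the part of it which we try to remove during $I_n$, and $d$ is the additional processing scheduled for this purpose. Since $d\le Bh$, we have $\theta\le1$.

Let $V_t=\int_{nH}^t\mu(Z_{t'})(v_{t'}-\bar u)\,dt'$. Station $j$ *stops* at the first time in $I_n$ at which $|V_{t,k}|=s$ for some $k\in\mathcal K_j$. For its classes put $\tilde v=v$ before this time and $\tilde v=\bar u$ during the rest of $I_n$. The offer is
$$u_t=(1-\theta)\tilde v_t+\theta\bar u+\frac d{H\bar\mu},\qquad nH\le t<(n+1)H.$$
By Assumption 1 (iii) its sum over a station is at most $(1-\theta)+\theta(1-1/B)+\theta/B=1$, so $u_t\in U$. Note that the policy does not depend on the weight.

**Lemma 2:**
There are constants $L,s_0\ge1$, depending only on $B$, such that for every plan, weight, initial state and $s\ge s_0$ the tracking policy satisfies
$$\operatorname{av}_tE\|(Y_t-y_t\wedge s)^+\|\le C\Big(\operatorname{av}_nE\|\Delta(I_n)\|+s\,\operatorname{av}_tE\big\|1\{y_t>\tfrac s{8B}\}\big\|+\frac1s\Big).$$

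**Proof:** *Step 1: one period.* Let $t\in I_n$, and let all integrals run from $nH$ to $t$. Put $X_t=\int b(u)$, $\tilde X_t=\int b(\tilde v)$ and $\tilde V_t=\int\mu(\tilde v-\bar u)$. The stopping rule gives $|\tilde V_t|\le s$. Since $Dd=\varphi_n-(P^\top)^m\varphi_n$,
$$X_t=\tilde X_t-\frac{t-nH}H\big(\varphi_n-(P^\top)^m\varphi_n\big)+D\Big(\theta\tilde V_t-\frac d{H\bar\mu}\int(\mu-\bar\mu)\Big).$$
The last term is bounded in absolute value by $\delta_n=A(s\theta+BdF/H)$, where $F$ belongs to $I_n$. Define the nonnegative vectors
$$g_n=\sup_{t'\le t\text{ in }I_n}\big(\tilde X_t-\tilde X_{t'}-\hat y_t+\hat y_{t'}\big),\qquad\zeta_n=g_n+(P^\top)^m\varphi_n+2\delta_n.$$
Fix $k$. Let $t'$ be the last time in $[nH,t]$ at which class $k$ is empty, and $t'=nH$ if there is none. After $t'$ class $k$ uses its full offer, while the classes feeding it use at most theirs. Hence
$$Y_{t,k}\le Y_{t',k}+X_{t,k}-X_{t',k}. \tag{3}$$
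Either $t'=nH$ or $Y_{t',k}=0$. As $e_n\ge\varphi_n\ge0$, both cases yield
$$Y_t-\hat y_t\le e_n-\frac{t-nH}H\varphi_n+\zeta_n,\qquad\text{and so}\qquad e_{n+1}\le e_n-\varphi_n+\zeta_n. \tag{4}$$

*Step 2: choice of $L$.* From $\tilde X_t=\int b(\bar u)-D\tilde V_t$ and (2) we get $g_n\le C(s+F)$. Together with (1), $\theta\le1$ and $d\le Bh$, this gives
$$\zeta_n\le h/4+C_1(s+AF).$$
Further, $\|d\|+H\|\theta\|\le C\|\varphi_n\|$, and $d$ is known at time $nH$. By Lemma 1,
$$2E\|\delta_n\|\le C_2\,\frac{s+\sqrt H}H\,E\|\varphi_n\|.$$
The constants $C_1,C_2$ do not depend on $L$. Choose $L=\max\{1,4B^4C_1,8C_2\}$ and $s_0\ge L$, so that $\sqrt H\le s$. With $\chi_n=(C_1AF-h/4)^+$ we obtain
$$\zeta_n\le\tfrac34h+\chi_n,\qquad E\|\zeta_n\|\le E\|g_n\|+\tfrac12E\|\varphi_n\|. \tag{5}$$

*Step 3: the mean excess.* By (4) and (5),
$$E\|e_{n+1}\|\le E\|e_n\|-\tfrac12E\|\varphi_n\|+E\|g_n\|.$$
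Summing over $n$ shows $\operatorname{av}_nE\|\varphi_n\|\le2\operatorname{av}_nE\|g_n\|$.

It remains to bound $e_n-\varphi_n=(e_n-h)^+$. Let $o_n$ be its $k$-th component and $o_n'=(o_n-h/4)^+$. By (4) and (5) we have $o_{n+1}\le o_n'+\chi_{n,k}$. Given the past at time $nH$, Lemma 1 shows that $\chi_{n,k}$ has mean at most $CH^2/h^3\le C/s$ and second moment at most $CH^2/h^2\le C$. Enlarge $s_0$ so that this mean is at most $h/8$. Since $o_n^2\ge o_n'^2+ho_n'/2$,
$$Eo_{n+1}^2\le Eo_n'^2+\tfrac h4Eo_n'+C\le Eo_n^2-\tfrac h4Eo_n'+C.$$
Hence $\operatorname{av}_nEo_n'\le C/s$, and then $\operatorname{av}_nEo_n\le C/s$. On $I_n$ we have $(Y_t-\hat y_t)^+\le e_n+\zeta_n$, and therefore
$$\operatorname{av}_tE\|(Y_t-\hat y_t)^+\|\le4\operatorname{av}_nE\|g_n\|+C/s. \tag{6}$$

*Step 4: a second bound for $g_n$.* Write $\Delta=\Delta(I_n)$, $\sigma=s/(4B)$ and $\iota=1\{\sup_{I_n}y_t>\sigma\}$. Let $X^0_t=\int b(v)$. Always $|X^0_{t,k}|\le CH$, and $|X^0_{t,k}|\le\sigma+\Delta_k$ if $\iota_k=0$. Since $V_t=N(\int b(\bar u)-X^0_t)$, it follows that
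$$|V_t|\le s/2+N\xi,\qquad\text{where }\ \xi=\Delta+CH\iota+(F-\sigma)^+.$$
Thus the indicator vector of the classes whose station stops is at most $(2/s)AN\xi$. At these classes $|\tilde V_t-V_t|\le BH$, and at all others the difference vanishes. Consequently $|\tilde X_t-X^0_t|\le CA^2N\xi$.

The oscillation of $y-\hat y=(y-s)^+$ on $I_n$ is at most $\iota(CH+2\Delta)$. Hence
$$g_n\le CA^2N\xi+2\Delta+\iota(CH+2\Delta),\qquad\text{so}\qquad\|g_n\|\le C\|\xi\|.$$
By Lemma 1, $E(F_k-\sigma)^+\le CH^2/\sigma^3\le C/s$. Finally, suppose that $\iota_k=1$ and $\Delta_k\le\sigma/8$. As the drift is bounded by $C$, we then have $y_{t,k}>\sigma/2$ on a subinterval of $I_n$ of length at least $s/C$. In all cases, therefore,
$$s\iota\le C\Delta+C\int_{I_n}1\{y_t>\sigma/2\}\,dt.$$
Inserting these bounds into (6) completes the proof. □

For the next four lemmas we fix a weight $w$, numbers $\kappa,\varepsilon\in(0,1]$, and a cost vector $\gamma$ with
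$$\kappa w\le\gamma\le w.$$
Let $G_\gamma$ be the minimal average cost with $\gamma$ in place of $c$. Lemma 2 for the plan $(0,\bar u)$ and $s=s_0$ gives $G_\gamma\le C$.

Now let $(Z_t)$ be stationary and defined for all real $t$. We call a plan *stationary* if $(y_t,v_t)$ is a fixed measurable function of $(Z_{t+t'})_{t'\le0}$ and $y$ is locally absolutely continuous. Its *residual* is $r_t=\dot y_t-b^{Z_t}(v_t)$.

**Lemma 3:**
For every $\eta>0$ there is a stationary plan with $E[\gamma\cdot y_0]\le G_\gamma+\eta$ and $E\|r_0\|\le\eta$.

**Proof:** Choose $x=(y^\circ,z^\circ)$ and a policy $\pi$ such that $a(t)=E^\pi_x[\gamma\cdot Y_t]$ satisfies $\frac1T\int_0^Ta(t)\,dt\le G_\gamma+\eta/2$ for arbitrarily large $T$. The dynamics are affine and the constraints are convex. We may therefore average over the randomization and assume that there is none.

For each real $t_0$ start a copy $(Y^{t_0},u^{t_0})$ at time $t_0$. It waits, with content frozen at $y^\circ$ and allocation $0$, until the environment is in $z^\circ$. From then on it follows $\pi$. Put
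$$(y_t,v_t)=\frac1T\int_{t-T}^t(Y^{t_0}_t,u^{t_0}_t)\,dt_0.$$
This is a stationary plan. By Fubini's theorem its residual is
$$r_t=\frac{y^\circ-Y^{t-T}_t}T-\frac{\alpha(Z_t)}T\int_{t-T}^t1\{\text{copy }t_0\text{ is waiting at time }t\}\,dt_0.$$
In the following the $O$-terms may depend on the network. The waiting time has finite mean, so $E[\gamma\cdot y_0]\le\frac1T\int_0^Ta(t)\,dt+O(1/T)$. The function $a$ is nonnegative and Lipschitz, and its integral over $[0,T]$ is $O(T)$. Hence $\max_{[0,T]}a=O(\sqrt T)$, which gives $E\|r_0\|=O(T^{-1/2})$. Now take $T$ large. □

Define
$$S=\Big(\frac{C_0}{\kappa\varepsilon}\Big)^{C_0/\kappa}, \tag{7}$$
where $C_0=C_0(B)$ is sufficiently large. In particular $S\ge\max\{2s_0,2/\varepsilon\}$.

**Lemma 4:**
There is a stationary plan with $y_t\in[0,S]^K$, $E[\gamma\cdot y_0]\le G_\gamma+\varepsilon$ and $E\|r_0\|\le\varepsilon/S$.

**Proof:** Take the plan of Lemma 3 with $\eta=S^{-2}$, and let $\mathcal T(s)=E\|(y_0-s)^+\|$. Then $\mathcal T(0)\le C/\kappa$.

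Track this plan at a level $s\in[s_0,S]$. Given $Z_0$, the past of the environment is independent of its future and can be regarded as a randomization. So the tracking policy has average cost at least $G_\gamma$. Since $\gamma\le w$ and $E\|\Delta(I_n)\|\le H\eta\le C/s$, Lemma 2 gives
$$G_\gamma\le E[\gamma\cdot(y_0\wedge s)]+Cs\,E\big\|1\{y_0>\tfrac s{8B}\}\big\|+C/s.$$
The first term on the right is at most $G_\gamma+\eta-\kappa\mathcal T(s)$. For the second we use
$$\tfrac s{16B}\,1\{y>\tfrac s{8B}\}\le(y-\tfrac s{16B})^+-(y-s)^+.$$
Thus, for some $C_3\ge1$,
$$\kappa\mathcal T(s)\le C_3\Big(\mathcal T\big(\tfrac s{16B}\big)-\mathcal T(s)+\frac1s\Big).$$
With $\rho=C_3/(C_3+\kappa)\in[\frac12,1)$ this implies
$$\mathcal T(s)+\frac1s\le\rho\Big(\mathcal T\big(\tfrac s{16B}\big)+\frac{16B}s\Big).$$
We iterate from $s=S/2$ until the argument falls below $s_0$ and obtain
$$\mathcal T(S/2)\le\frac C\kappa\,S^{-\kappa/C}.$$
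The plan $(y_t\wedge S,v_t)$ has residual $r_t1\{y_t<S\}-b^{Z_t}(v_t)1\{y_t\ge S\}$. Its mean norm is at most $\eta+C\mathcal T(S/2)/S$, which is at most $\varepsilon/S$ for large $C_0$. The truncation does not increase the cost. □

## 4 Local Policies and an Approximation Scheme

We first pass to a time grid of mesh $\tau=\varepsilon/S$. A *history* is a sequence $\omega=(\dots,z_{-1},z_0)$ of environment states. We write $\omega^-$ for $\omega$ without its last entry and $\omega z'$ for $\omega$ extended by $z'$. A *grid plan* is a measurable map $f=(y,v)$ from histories to $[0,S]^K\times U$. Its residual is
$$r(\omega)=\frac{y(\omega)-y(\omega^-)}\tau-b^{z_0}(v(\omega)).$$
Expectations of functions of $\omega$ refer to the stationary sequence $\omega=(Z_{i\tau})_{i\le0}$.

Suppose that $f$ depends on finitely many entries only. Evaluate it at each time $i\tau$ on the observed grid history, with missing entries replaced by $Z_0$, and hold the value until time $(i+1)\tau$. This defines a plan $(y_t,v_t)$. We denote by $\pi_f$ its tracking policy at level $s=8BS$.

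**Lemma 5:**

a) There is a grid plan with $E[\gamma\cdot y]\le G_\gamma+\varepsilon$ and $E\|r\|\le C\tau$.

b) There is a constant $C_4=C_4(B)\ge1$ such that, with $\Gamma=C_4S$, the policy $\pi_f$ satisfies
$$\operatorname{av}_tE\|(Y_t-y_t)^+\|\le\Gamma E\|r\|+C\varepsilon$$
for every such $f$, every weight and every initial state.

**Proof:** The $k$-th component of $b^z(u)$ is bounded by $C$ and involves at most $B+1$ of the chains. Within time $\tau$ one of these jumps with probability at most $C\tau$. Hence, for $|t-t'|\le\tau$,
$$E\big\|\sup_{u\in U}|b^{Z_t}(u)-b^{Z_{t'}}(u)|\big\|\le C\tau. \tag{8}$$

a) Take the plan of Lemma 4 and put $y(\omega)=E[y_0\mid\omega]$ and $v(\omega)=E[\frac1\tau\int_{-\tau}^0v_t\,dt\mid\omega]$. By the Markov property, $E[y_{-\tau}\mid\omega]=y(\omega^-)$. Therefore
$$r(\omega)=E\Big[\frac1\tau\int_{-\tau}^0\big(r_t+b^{Z_t}(v_t)-b^{Z_0}(v_t)\big)\,dt\ \Big|\ \omega\Big],$$
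and (8) gives the assertion.

b) The defect on $I_n$ is at most the sum of three terms. The first is $\tau\sum|r|$, taken over the grid points in $I_n$. The second is $C\tau$, for the incomplete grid intervals at the ends. The third is $\int_{I_n}|b^{Z_t}(v_t)-b^{Z_{t'}}(v_t)|\,dt$, where $t'$ is the last grid point up to $t$. The law of the finitely many relevant entries converges to the stationary one. With (8) we get
$$\operatorname{av}_nE\|\Delta(I_n)\|\le CS(E\|r\|+\tau).$$
Now apply Lemma 2. Its second term vanishes because $y_t\le S=s/(8B)$, and $1/s\le\varepsilon=S\tau$. □

So $\Gamma$ is an adequate price for violating the dynamics. Let $\psi(t)=\sqrt{t^2+\tau^2}$ and consider the convex functional
$$\Phi(f)=E\Big[\gamma\cdot y+\Gamma\sum_kw_k\psi(r_k)\Big]$$
on the Hilbert space with squared norm $E[\|y\|_2^2+\|v\|_2^2]$. Put $p(\omega)=\Gamma\psi'(r(\omega))$. By stationarity, the gradient of $\Phi$ is
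$$\nabla_y\Phi(\omega)=\frac\gamma w+\frac{p(\omega)-E_{z'}[p(\omega z')]}\tau,\qquad\nabla_v\Phi(\omega)=\frac{\mu(z_0)\,D^\top(wp(\omega))}w, \tag{9}$$
where $z'$ has the law of $Z_\tau$ given $Z_0=z_0$. The linear part of $f\mapsto r$ has norm at most $C/\tau$, and $0\le\psi''\le1/\tau$. Hence the gradient is Lipschitz with a constant $\Lambda=C\Gamma/\tau^3$. Define
$$f^0=0,\qquad f^{i+1}(\omega)=\Pi\big(f^i(\omega)-\Lambda^{-1}\nabla\Phi(f^i)(\omega)\big), \tag{10}$$
where $\Pi$ is the $\|\cdot\|_2$-projection onto $[0,S]^K\times U$. It acts on each station separately.

Let $\mathcal X_n$ be the set of grid plans whose components at each station depend only on the last $n$ entries of $\omega$, and only on the stations within distance $2n$. This is a compact convex set of finite dimension.

**Lemma 6:**
There is an $n\le CS^6\varepsilon^{-4}$, depending only on $B,\kappa,\varepsilon$, such that $f^n\in\mathcal X_n$ and
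$$E[\gamma\cdot y]+\Gamma E\|r\|\le\Phi(f^n)\le G_\gamma+C\varepsilon,$$
where $y$ and $r$ belong to $f^n$.

**Proof:** Suppose that $f^i\in\mathcal X_i$. Then $r$ and $p$ at a station depend on the last $i+1$ entries and on the stations within distance $2i+1$. Since the chains are independent, the expectation over $z'$ does not enlarge this set of stations. The matrix $D^\top$ increases the distance by one. Hence $f^{i+1}\in\mathcal X_{i+1}$.

For every grid plan $f$, a projected gradient step satisfies
$$\Phi(f^{i+1})-\Phi(f)\le\tfrac\Lambda2\big(E\|f^i-f\|_2^2-E\|f^{i+1}-f\|_2^2\big)$$
(Beck/Teboulle (2009), Lemma 2.3, whose proof holds in any Hilbert space). The choice $f=f^i$ shows that $\Phi(f^i)$ is nonincreasing. Summation then gives $\Phi(f^n)\le\Phi(f)+C\Lambda S^2/n$.

Since $|t|\le\psi(t)\le|t|+\tau$, the first inequality of the lemma holds, and the plan of Lemma 5 a) has $\Phi(f)\le G_\gamma+\varepsilon+C\Gamma\tau\le G_\gamma+C\varepsilon$. Take $n=\lceil\Lambda S^2/\varepsilon\rceil$. □

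We can now prove the main theorems. The *$R$-neighbourhood* of class $k$ consists of the stations within distance $R$ of its station, together with their classes, generators, rates, costs and routing fractions, and with $k$ marked.

**Theorem 7:** (*Local policies*)
Under Assumptions 1 and 2 there are constants $C$ and $a$, depending only on $B$, such that the following holds for $\varepsilon\in(0,1]$ and $R=C\varepsilon^{-a}$.

a) There is a nonrandomized $R$-local policy $\pi$ with $G_\pi(x)\le G+\varepsilon K$ for all initial states $x$.

b) There is a bounded function $\mathcal G$, depending only on $B$ and $\varepsilon$, such that
$$\Big|G-\sum_{k=1}^K\mathcal G(R\text{-neighbourhood of }k)\Big|\le\varepsilon K.$$

**Proof:** Take $w_k=B/K$, $\gamma=c/K$ and $\kappa=B^{-2}$. Then $G_\gamma=G/K$, and by (7) the numbers $S$, $1/\tau$, $H$ and $n$ are bounded by a polynomial in $1/\varepsilon$. Let $\pi=\pi_{f^n}$. We have $\gamma\cdot Y_t\le\gamma\cdot y_t+\|(Y_t-y_t)^+\|$, so Lemmas 5 b) and 6 give
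$$\frac GK\le\frac{G_\pi(x)}K\le\Phi(f^n)+C\varepsilon\le\frac GK+C\varepsilon. \tag{11}$$
The offer of a station uses its own environment and plan during the current period. It also uses the buffer contents and the plan within distance $m$ at the start of that period. Thus $\pi$ looks at distance at most $2n+m$ and back in time by at most $H+(n+1)\tau$. Replacing $\varepsilon$ by $\varepsilon/C$ proves a).

For b) write $K\Phi(f^n)=\sum_kE[c_ky_k+B\Gamma\psi(r_k)]$. As $w$ is constant and $\gamma/w=c/B$, the number $K$ does not appear in (9) and (10). The induction in Lemma 6 shows that the $k$-th summand is determined by the $(2n+1)$-neighbourhood of $k$. It is bounded by $C\Gamma S/\tau$. Now use (11). □

**Remark 1:**
Consider a sequence of networks with a common $B$ and with local data from a finite set. Suppose that for every $R$ the relative frequency of each type of $R$-neighbourhood converges. By part b), $G/K$ converges, and its limit depends only on the limiting frequencies.

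In the next theorem an *operation* is an arithmetic operation, a comparison or a square root of real numbers, or the generation of a uniform or exponential random variable.

**Theorem 8:** (*Approximation scheme*)
Under Assumptions 1 and 2 there are constants $C$ and $a$, depending only on $B$, and randomized algorithms which, given the network and $\varepsilon\in(0,1]$, do the following.

a) The first runs a policy $\pi$ with $G_\pi(x)\le G+\varepsilon K$ for all $x$. Its preprocessing, and its work per unit time, take at most $K\exp(C\varepsilon^{-a})$ operations in expectation.

b) The second returns, after at most $K\exp(C\varepsilon^{-a})$ operations in expectation, a number which is within $\varepsilon K$ of $G$ with probability at least $3/4$.

**Proof:** We keep the parameters of Theorem 7 and estimate $f^i(\omega)$ recursively, following Zhang/Jaillet (2025) and Cetin et al. (2025). For $i=0$ return $0$. For $i\ge1$ draw $M$ independent successors $z'_1,\dots,z'_M$ of $z_0$. Estimate $f^{i-1}$ at $\omega^-,\omega,\omega z'_1,\dots,\omega z'_M$, each time with fresh random numbers. Insert the estimates into (9) and (10), and replace $E_{z'}$ by the sample mean. The result lies in $[0,S]^K\times U$.

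Let $\delta_i$ be the supremum over $\omega$ of the root mean square error in $\|\cdot\|_2$. The errors of the inputs change the gradient by at most $C\Gamma\tau^{-3}\delta_{i-1}$ in this sense. Since $|p|\le\Gamma$, the sample mean of the exact values of $p$ adds an error of at most $C\Gamma/(\tau\sqrt M)$. The projection is nonexpansive, so
$$\delta_i\le C\delta_{i-1}+C/\sqrt M,\qquad\text{and thus}\qquad\delta_n\le C^n/\sqrt M.$$
We choose $M=\lceil C^{2n}\tau^{-4}\rceil$, which gives $\delta_n\le\tau^2$. One estimate of $f^n(\omega)$ makes at most $(M+2)^{n+1}$ calls. Each accounts for $CK$ operations in expectation, because $D$ is sparse and both the simulation and the projection are done station by station. The total is $K\exp(C\varepsilon^{-a})$ for a suitable $a$.

a) Estimate $f^n$ at every grid point and track the resulting plan at level $8BS$. Compared with the exact plan, the mean of $\gamma\cdot y$ changes by at most $C\tau^2$ and that of $\|r\|$ by at most $C\tau$. The proof of Lemma 5 b) applies unchanged, and $\Gamma\tau\le C\varepsilon$. Hence $G_\pi(x)\le G+C\varepsilon K$. The tracking itself takes $CK$ operations per grid point and per period, and $C$ operations per jump of the environment.

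The only global quantity is $\bar u$. The proof of Lemma 2 uses it only through $\bar u\ge0$, Assumption 1 (iii) and (2). These remain true if the series $N\bar\alpha=\sum_i(P^\top)^i\bar\alpha$ is cut off after $C\log(2H)$ terms. Indeed, by (1) the mean drift is then at most $1/H$, which is covered by the term $\mathbf 1$ in $F$. This takes $CK\log(2H)$ operations.

b) Sample the last $n+1$ entries of a stationary history, estimate $f^n$ at $\omega$ and $\omega^-$, and evaluate the integrand of $\Phi$. The result is bounded by $C\Gamma S/\tau$, and its mean is within $C\varepsilon$ of $\Phi(f^n)$. By Chebyshev's inequality and (11), polynomially many repetitions in $1/\varepsilon$ determine $G/K$ up to $C\varepsilon$ with probability at least $3/4$.

In both parts we finally replace $\varepsilon$ by $\varepsilon/C$. □

A bound on the total cost leaves open whether a few classes are treated badly. This can be avoided.

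**Theorem 9:** (*Guarantees for every class*)
Let Assumption 1 hold, and let $\ell\ge1$ and $\varepsilon\in(0,1]$. Suppose that some policy, from some initial state, achieves $\operatorname{av}_tEY_{t,k}\le\ell_k\le\ell$ for all $k$. Then there is a nonrandomized $R$-local policy with $R\le(C\ell/\varepsilon)^{C\ell/\varepsilon}$ which achieves, from every initial state,
$$\operatorname{av}_tEY_{t,k}\le\ell_k+\varepsilon\qquad\text{for all }k.$$

**Proof:** Let $\beta=1/(6B^3)$, $T=(1+\beta)P+\beta A$ and $W=\sum_{i\ge0}T^i$. For $g=N\mathbf 1$ we have
$$T^\top g=(1+\beta)(g-\mathbf 1)+\beta Ag\le g-\tfrac12\mathbf 1.$$
Hence the series converges and $W^\top\mathbf 1\le2g\le2B$.

Let $\nu>0$ be a probability vector on the classes and put $w=W\nu$. Then $w=\nu+Tw$. Thus $w\ge\nu$, $\beta Aw\le w$, $(1+\beta)Pw\le w$ and $\sum_kw_k\le2B$. It follows that $w$ is a weight.

Take $\kappa=\varepsilon/\ell$ and $\gamma=(1-\kappa)\nu+\kappa w$. Then $\kappa w\le\gamma\le w$ and $\gamma\ge\nu$, and the given policy shows
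$$G_\gamma\le\sum_k\gamma_k\ell_k\le\sum_k\nu_k\ell_k+2B\varepsilon.$$
The numbers $S,\tau,\Gamma,n$ do not depend on $\nu$. On $\mathcal X_n$ define the continuous convex functions
$$\Psi_k(f)=Ey_k+\Gamma\,(W^\top E|r|)_k-\ell_k.$$
By Lemma 6, $\min_{f\in\mathcal X_n}\sum_k\nu_k\Psi_k(f)\le C\varepsilon$ for every $\nu>0$, and by continuity for every probability vector $\nu$. The minimax theorem yields a single $f\in\mathcal X_n$ with $\Psi_k(f)\le C\varepsilon$ for all $k$.

Now apply Lemma 5 b) to $\pi_f$ with the weight $W\nu$. Since $W\nu\ge\nu$,
$$\nu_k\operatorname{av}_tE(Y_{t,k}-y_{t,k})^+\le\Gamma\,\nu\cdot W^\top E|r|+C\varepsilon.$$
Letting $\nu$ tend to the $k$-th unit vector gives
$$\operatorname{av}_tEY_{t,k}\le\ell_k+\Psi_k(f)+C\varepsilon\le\ell_k+C\varepsilon.$$
Replace $\varepsilon$ by $\varepsilon/C$. The bound on $R$ follows from (7) as in Theorem 7. □

## 5 Applications

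We apply the results to job shops and to networks with discrete jobs.

### A) Manufacturing systems

Consider a make-to-order job shop with any number of machines and products. Orders for each product arrive at a constant rate in $[1/B,B]$. They follow a fixed route of at most $B$ processing steps, on which machines may be revisited. Each machine is responsible for at most $B$ steps, which it performs at rates at most $B$ while it is up. Machines fail and are repaired independently of each other, at rates in $[1/B,B]$. The holding costs lie in $[1/B,B]$, and no machine is loaded to more than a fraction $1-1/B$ of its mean capacity.

**Corollary 10:**
For these job shops, Theorems 7 a) and 8 hold with the error $\varepsilon K$ replaced by $\varepsilon G$. In particular, a $C\varepsilon^{-a}$-local policy has average cost at most $(1+\varepsilon)G$.

**Proof:** Each processing step is a class, and Assumptions 1 and 2 hold with $2B$ in place of $B$. At least $K/B$ classes are first steps of a route. Under any policy, such a class holds at least $1/B$ units at time $t$ if its machine was down throughout $[t-1,t]$. For large $t$ this event has probability at least $1/C$. Hence $G\ge K/C$, and we apply the theorems with $\varepsilon/C$. □

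### B) Queueing networks in a slowly varying environment

Let $q\ge1$. Jobs of class $k$ arrive with intensity $q\alpha_k(Z_t)$. If class $k$ is nonempty and receives the fraction $u_k$ of its server, it completes a job with intensity $q\mu_k(Z_t)u_k$. The job is then routed at random according to $P$. Preemption and server sharing are allowed. Let $Y_t$ be the vector of queue lengths divided by $q$. We denote by $G^q(x)$ the infimum of $\operatorname{av}_tE_x[c\cdot Y_t]$ over all nonanticipating scheduling policies.

The next result shows that the fluid program approximates this problem uniformly in the size of the network. The lower bound is the familiar Jensen argument (cf. Altman et al. (2001)).

**Corollary 11:**
Under Assumptions 1 and 2 there are constants $C,a'>0$, depending only on $B$, such that for all $q\ge1$ and all $x$
$$G\le G^q(x)\le G+CKq^{-a'}.$$
The upper bound is achieved by the offers of Theorem 7 a) with $\varepsilon=q^{-a'}$.

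**Proof:** We construct the network from Poisson clocks which are independent of the environment. Under any policy,
$$Y_t=Y_0+\int_0^tb^{Z_s}\big(u_s1\{Y_s>0\}\big)\,ds+\mathcal M_t,$$
where $\mathcal M$ is a martingale even when the whole environment path is given. Averaging over the clocks yields a policy for the fluid network with the same expected cost. Hence $G\le G^q(x)$.

For the upper bound we go through the proof of Lemma 2. Each component of $\mathcal M$ has jumps of size at most $1/q$ and jump intensity at most $Cq$. By the Burkholder-Davis-Gundy inequality, its oscillation $\Xi_{n,k}$ on $I_n$ has conditional fourth moment at most $C(H/q)^2$. Inequality (3) holds with $\Xi_{n,k}$ added on the right, where $Y_{t',k}$ is replaced by its left limit $0$ if the class leaves zero at time $t'$.

We therefore add $\Xi_n$ to $\zeta_n$ and put $\chi_n=(C_1AF+\Xi_n-h/4)^+$. The moment bounds for $\chi_n$ persist, and we take $s_0$ large enough to cover this case too. The second inequality in (5) acquires the additional term $C\sqrt{s/q}$. Step 4 concerns only the plan and is unchanged. Thus Lemma 2 holds with the additional term $C\sqrt{s/q}$.

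As in (11), the offers now have average cost at most $G+CK(\varepsilon+\sqrt{S/q})$, where $S\le C\varepsilon^{-a}$. The assertion follows with $a'=1/(a+2)$. □
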